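# ON THE NEWTON ITERATION WITHOUT A CONVEX POTENTIAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Veselić proved that the undamped Newton iteration converges globally for the gradient of a uniformly convex function whose Hessians differ, as quadratic forms, by a factor $K<2$. He asked for an analogue for saddle points and for maps without a potential. We give one for $C^1$ maps of a Hilbert space with invertible derivative. From the derivatives we form a number $q$, equal to $K-1$ in the convex case. If $q<1$, every step reduces the error and the residual by the factor $q$ in explicit norms. Convergence persists at $q=1$ if the derivative is uniformly continuous on bounded sets. The bound and the factor are both sharp. For strongly monotone maps with $q<1$, the error estimate extends to Lipschitz maps and to monotone inclusions.

## 1. Introduction and preliminaries

Let $X$ be a real Hilbert space with scalar product $x^Ty$, let $\Omega\subseteq X$ be open and convex, and let $f:\Omega\to X$ be continuously differentiable. Our subject is the undamped iteration

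$$x_{k+1}=x_k-Df(x_k)^{-1}f(x_k) \tag{1}$$

for the equation $f(x)=0$. We write $A^T$ for the adjoint and put $|A|=(A^TA)^{1/2}$. "Positive definite" means bounded, symmetric and with a positive lower bound.

Veselić [14, Theorem 2.1] proved that (1) converges if $f=DV$, the Hessians are positive definite,

$$D^2V(x)\le K\,D^2V(y)\quad(x,y\in\Omega),\qquad K<2, \tag{2}$$

and the level set of $V$ through $x_1$ does not reach $\partial\Omega$. His proof rests on the descent of $V$. Indefinite Hessians and maps without a potential are left open in [14, Section 3].

Related later results also use a potential. Karimireddy, Stich and Jaggi [9] allow any finite ratio in a directional form of (2), but damp the step. Heid and Wihler [6] treat strongly monotone potential operators under a bound on the step length. When (2) holds on the whole space, the sharp factor $(K-1)^2$ for the values of $V$ follows by applying [13] in the metric of the current Hessian.

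Without a potential, the classical theory uses continuity of $Df$ near the starting point, or order convexity [3], [12]. Another sufficient condition is that all the operators $I-Df(x)^{-1}Df(y)$ be contractions in one fixed norm; see Griewank et al. [5, Proposition 5.1] for the piecewise linear case. This leaves the norm to be found, and even under (2) no scalar product need provide it (Example 3.3). We construct such a norm from the derivatives themselves, with no loss in the constant.

Put $A_x=Df(x)$, and choose positive definite weights $P_x,Q_x$ in one of two ways.

* **(P)** Every $A_x$ is invertible, and $P_x=|A_x|$, $Q_x=|A_x^T|$.
* **(M)** The symmetric part of every $A_x$ is positive definite, and $P_x=Q_x=\frac12(A_x+A_x^T)$.

Let $K$, assumed finite, be the least number with $P_x\le KP_y$ and $Q_x\le KQ_y$ for all $x,y\in\Omega$. Set

$$\delta=\sup_{x,y\in\Omega}\big\|Q_x^{-1/2}(A_x-A_y)P_y^{-1/2}\big\|,\qquad q=\delta\sqrt K . \tag{3}$$

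Our criterion is $q<1$, for either choice. For the gradient of a convex function it is exactly (2). For an indefinite Hessian, (P) gives the constant proposed in [14, (19)], and $\delta$ is the additional quantity that has to be controlled.

It is essential that the two weights in (3) are taken at different points. Contracting in the current norm and then changing the norm gives only $(K-1)\sqrt K<1$ in the convex case, that is, $K<1.754\ldots$. In the monotone case, contraction of each step in its own norm does not imply convergence at all (Example 3.2). We use instead the suprema of the local norms. Such maxima of quadratic forms are familiar as Lyapunov functions for switched systems [4]. The weights (M) occur in the local analysis of Newton's method in [11, Chapter 7] and [1].

Section 2 proves convergence, including the endpoint $q=1$ under a uniform continuity assumption. It also treats saddle points, nonsmooth monotone maps and constraints. Section 3 proves sharpness. It also shows that $K\le2$ is the exact criterion for every open connected set of positive definite Hessian matrices.

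To estimate $q$, we separate the variation of $P_x$ from that of the remaining part of $A_x$. In case (P) write $A_x=U_xP_x$ with $U_x$ orthogonal. In case (M) write $A_x=P_x+N_x$ with $N_x$ skew. Put, respectively,

$$\omega=\sup_{x,y}\|P_x^{-1/2}(I-U_x^TU_y)P_y^{1/2}\|,\qquad \omega=\sup_{x,y}\|P_x^{-1/2}(N_x-N_y)P_y^{-1/2}\|.$$

**Lemma 1.1.** *In both cases $A_x$ is invertible and*

$$\|P_x^{1/2}A_x^{-1}r\|\le\|Q_x^{-1/2}r\|\qquad(r\in X). \tag{4}$$

*Moreover $q\le K-1+\omega\sqrt K$, and $q=K-1$ if $\omega=0$.*

*Proof.* In case (P) we have $Q_x=U_xP_xU_x^T$, so $P_x^{1/2}A_x^{-1}Q_x^{1/2}=U_x^T$. In case (M), $A_x$ is invertible by the Lax–Milgram lemma, and $\eta=A_x^{-1}r$ satisfies
$$\|P_x^{1/2}\eta\|^2=\eta^Tr\le\|P_x^{1/2}\eta\|\,\|P_x^{-1/2}r\|.$$
This proves (4).

Let $Z=P_x^{1/2}P_y^{-1/2}$ have the polar decomposition $Z=W|Z|$. Then
$$P_x^{-1/2}(P_x-P_y)P_y^{-1/2}=Z-(Z^T)^{-1}=W(|Z|-|Z|^{-1}).$$
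Since $|Z|^2=P_y^{-1/2}P_xP_y^{-1/2}$, this operator has norm $\sqrt\kappa-1/\sqrt\kappa$, where $\kappa\le K$ is the least number with $\kappa^{-1}P_y\le P_x\le\kappa P_y$.

In case (M), use $A_x-A_y=(P_x-P_y)+(N_x-N_y)$. In case (P), use $Q_x^{-1/2}=U_xP_x^{-1/2}U_x^T$ and
$$U_x^T(A_x-A_y)=(P_x-P_y)+(I-U_x^TU_y)P_y .$$
Either way $\delta\le\sqrt K-1/\sqrt K+\omega$. If $\omega=0$, then $N_x$, respectively $U_x$, is constant. The second summand then vanishes and $\sup_{x,y}\kappa=K$, so equality holds. Q.E.D.

Thus a sufficient condition for $q<1$ is

$$K+\omega\sqrt K<2. \tag{5}$$

## 2. Newton solving of a general equation $f(x)=0$

Define
$$|\xi|_P=\sup_{x\in\Omega}\|P_x^{1/2}\xi\|,\qquad |r|_Q=\sup_{x\in\Omega}\|Q_x^{-1/2}r\|.$$
These norms are equivalent to $\|\cdot\|$. Indeed, since inversion reverses the order of positive definite operators, for every $x\in\Omega$ we have

$$\|P_x^{1/2}\xi\|\le|\xi|_P\le\sqrt K\|P_x^{1/2}\xi\|,\qquad \|Q_x^{-1/2}r\|\le|r|_Q\le\sqrt K\|Q_x^{-1/2}r\|. \tag{6}$$

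**Theorem 2.1.** *Let the weights be given by (P) or (M), let $x_1\in\Omega$, and suppose that*
$$\mathcal V=\{x\in\Omega:\ |f(x)|_Q\le|f(x_1)|_Q\}$$
*is closed in $X$. Assume that $q<1$, or that $q=1$ and $Df$ is uniformly continuous on bounded subsets of $\mathcal V$. Then $f$ has exactly one zero $x^*$ in $\Omega$. The iterates (1) remain in $\mathcal V$, converge to $x^*$, and satisfy*

$$|x_{k+1}-x^*|_P\le q\,|x_k-x^*|_P,\qquad |f(x_{k+1})|_Q\le q\,|f(x_k)|_Q . \tag{7}$$

The set $\mathcal V$ is automatically closed if $\Omega=X$. The uniform continuity is automatic if $\dim X<\infty$.

*Proof.* By (6), (4) and (3), for all $x,y\in\Omega$,

$$|A_x^{-1}(A_x-A_y)\xi|_P\le\sqrt K\|Q_x^{-1/2}(A_x-A_y)\xi\|\le q\|P_y^{1/2}\xi\|\le q|\xi|_P. \tag{8}$$

Using (3) with $x$ and $y$ interchanged, we get

$$|(A_y-A_x)A_x^{-1}r|_Q\le\sqrt K\|Q_y^{-1/2}(A_y-A_x)A_x^{-1}r\|\le q\|P_x^{1/2}A_x^{-1}r\|\le q|r|_Q. \tag{9}$$

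Also

$$|A_x^{-1}r|_P\le\sqrt K\,|r|_Q. \tag{10}$$

We first find a zero by the usual continuation argument. The inverse function theorem gives a $C^1$ path $z$ in $\Omega$ with $z(0)=x_1$ and $f(z(t))=(1-t)f(x_1)$, defined on a maximal interval $[0,\tau)\subseteq[0,1)$. The path lies in $\mathcal V$, and $\dot z=-A_z^{-1}f(x_1)$ is bounded by (10). Hence $z(t)$ has a limit in $\mathcal V$ as $t\uparrow\tau$. If $\tau<1$, the inverse function theorem at this limit would prolong the path. So $\tau=1$, and the limit is a zero $x^*$.

For $x\in\Omega$ and $e=x-x^*$,

$$x-A_x^{-1}f(x)-x^*=\int_0^1A_x^{-1}(A_x-A_{x^*+te})e\,dt. \tag{11}$$

By (8), the $P$-norm of the left side is at most $q|e|_P$. The integrand is continuous and vanishes at $t=1$, so that norm is strictly less than $|e|_P$ if $e\ne0$. In particular, there is no second zero.

Now let $x\in\mathcal V$ and $d=-A_x^{-1}f(x)$. If $0\le t\le1$ and $x+td\in\Omega$, then

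$$f(x+td)=(1-t)f(x)+\int_0^t(A_{x+sd}-A_x)d\,ds, \tag{12}$$

and (9) gives $|f(x+td)|_Q\le(1-t+tq)|f(x)|_Q$. Thus the set of $t\in[0,1]$ with $x+td\in\Omega$ equals the set of those with $x+td\in\mathcal V$. It is open, closed and nonempty, hence all of $[0,1]$. By induction, all segments $[x_k,x_{k+1}]$ lie in $\mathcal V$, and (7) holds. This finishes the case $q<1$.

Let $q=1$ and $d_k=x_{k+1}-x_k$. By (7), the segments form a bounded subset of $\mathcal V$. By (10), there is $c>0$ such that $|Ed_k|_Q\le c\|E\|\,|f(x_k)|_Q$ for all $k$ and all bounded operators $E$. Uniform continuity gives $\sigma\in(0,1]$, independent of $k$, with
$$\|A_{x_k+sd_k}-A_{x_k}\|\le\frac1{2c}\qquad(0\le s\le\sigma).$$
Take $t=1$ in (12), and use this bound on $[0,\sigma]$ and (9) on $[\sigma,1]$. We obtain
$$|f(x_{k+1})|_Q\le(1-\sigma/2)\,|f(x_k)|_Q .$$
By (10), $\sum\|d_k\|<\infty$. The limit of $x_k$ lies in $\mathcal V$ and is a zero, so it equals $x^*$. Q.E.D.

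By (11) and the continuity of $Df$ at $x^*$, the convergence is eventually superlinear.

**Remark 2.1.** Let $f=DV$ have positive definite Hessians. Then $\omega=0$ and $q=K-1$. For $K\le2$ we may replace $\mathcal V$, in the statement and in the proof, by the level set $\{x\in\Omega:V(x)\le V(x_1)\}$. Indeed, the path and the segments stay in this set, because
$$\frac{d}{dt}V(z(t))=-(1-t)f(x_1)^TA_z^{-1}f(x_1)\le0,$$
$$V(x+td)-V(x)\le-t\Big(1-\frac{Kt}2\Big)d^TA_xd .$$
Closedness of this level set is the boundary condition of [14]. So we recover [14, Theorem 2.1], together with (7) and, under the stated uniform continuity, the case $K=2$.

**Example 2.1.** (Saddle points) Let $L(u,v)$ be a $C^2$ function on a product of Hilbert spaces, with $L_{uu}$ and $-L_{vv}$ positive definite. The maps $DL$ and $f=(L_u,-L_v)$ have the same Newton iterates. For $f$, choice (M) gives $P=\operatorname{diag}(L_{uu},-L_{vv})$ and
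$$\omega=\sup_{x,y}\big\|(-L_{vv}(x))^{-1/2}\big(L_{vu}(x)-L_{vu}(y)\big)L_{uu}(y)^{-1/2}\big\|.$$
Under (5), the iteration converges to the saddle point from every start. For $L=F(u)+v^TCu-G(v)$ we have $\omega=0$. It then suffices that $F$ and $G$ each satisfy (2), whatever the bounded operator $C$.

**Example 2.2.** (Convection) Consider
$$-u''+bu'+g(u)=h,\qquad u(0)=u(1)=0,$$
with $b\in\mathbb R$, $h\in L^2$, $g\in C^1(\mathbb R)$ and $-\pi^2<g_-\le g'\le g_+$. In $X=H_0^1(0,1)$,
$$v^TDf(w)u=\int_0^1\big(u'v'+bu'v+g'(w)uv\big).$$
The middle term is a fixed skew form, so $\omega=0$ in case (M). The inequality $\int u'^2\ge\pi^2\int u^2$ gives $K\le(\pi^2+g_+)/(\pi^2+g_-)$. Bounded subsets of $X$ are bounded in the maximum norm, so $Df$ is uniformly continuous on them. Hence the iteration converges globally for every $b$, provided that
$$g_+-2g_-\le\pi^2 .$$
The case $b=0$, with strict inequality, is the variational example of [14].

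In case (M) we can dispense with differentiability and add constraints. Let $\mathcal A$ be a nonempty set of bounded operators with positive definite symmetric parts. Define $K,\delta,q$ and $|\cdot|_P$ as before, with $\mathcal A$ in place of $Df(\Omega)$. Then $K$ and $\delta$ are the least constants such that

$$\xi^TA\xi\le K\xi^TB\xi,\qquad 2\eta^T(A-B)\xi\le\delta\,(\eta^TA\eta+\xi^TB\xi) \tag{13}$$

for all $A,B\in\mathcal A$ and $\xi,\eta\in X$. To recover (3), replace $(\xi,\eta)$ by $(t\xi,\eta/t)$ and minimize over $t>0$. Both inequalities are linear in the pair $(A,B)$. Therefore passing to the closed convex hull of $\mathcal A$ does not change the constants.

Let $M$ be a maximal monotone operator in $X$, for example the normal cone of a nonempty closed convex set. For the inclusion $0\in f(x)+M(x)$ we use Josephy's form [8] of the Newton step,

$$0\in f(x_k)+A_k(x_{k+1}-x_k)+M(x_{k+1}),\qquad A_k\in\mathcal A. \tag{14}$$

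**Theorem 2.2.** *Let $\mathcal A$ be as above, with $q<1$, and let $f:X\to X$ satisfy*

$$f(x)-f(y)\in\overline{\operatorname{conv}}\,\{B(x-y):B\in\mathcal A\}\qquad(x,y\in X). \tag{15}$$

*Then the inclusion has exactly one solution $x^*$. For every $x_1$ and every choice of the $A_k$, (14) determines a unique sequence, and*
$$|x_{k+1}-x^*|_P\le q\,|x_k-x^*|_P .$$

*Proof.* Write $\|\xi\|_A^2=\xi^TA\xi$ and fix $B_0\in\mathcal A$. Every $B\in\mathcal A$ satisfies $\xi^TB\xi\ge K^{-1}\xi^TB_0\xi$ and $\|B-B_0\|\le q\|B_0\|$. By (15), $f$ is therefore strongly monotone and Lipschitz.

For any strongly monotone Lipschitz map $G$, the inclusion $0\in G(x)+M(x)$ has exactly one solution. Indeed, $(I+\tau M)^{-1}$ is everywhere defined and nonexpansive for $\tau>0$ by Minty's theorem [10], so $x\mapsto(I+\tau M)^{-1}(x-\tau G(x))$ is a contraction for small $\tau$. This gives $x^*$ and, with $G$ affine, each step of (14).

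Put $A=A_k$, $e=x_k-x^*$ and $e'=x_{k+1}-x^*$. Monotonicity of $M$ at $x_{k+1}$ and $x^*$ gives
$$\|e'\|_A^2\le e'^T\big(Ae-(f(x_k)-f(x^*))\big).$$
For every $B\in\mathcal A$,
$$e'^T(Ae-Be)\le\delta\|e'\|_A\|e\|_B\le\delta\|e'\|_A|e|_P .$$
By (15), this bound remains true with $f(x_k)-f(x^*)$ in place of $Be$. Hence $\|e'\|_A\le\delta|e|_P$, and (6) gives $|e'|_P\le q|e|_P$. Q.E.D.

Condition (15) holds, by the mean value theorem, if $f$ is Gateaux differentiable with derivatives in $\mathcal A$. It holds, by mollification, if $X=\mathbb R^n$ and $f$ is locally Lipschitz with $Df\in\mathcal A$ almost everywhere. In that case the closed convex hull of $\mathcal A$ contains Clarke's generalized Jacobians and the limits of mollified derivatives used in [14]. The convergence statement of [14, Theorem 2.2] is thus the case of symmetric matrices and $M=0$.

## 3. The sharpness of the criterion

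Our examples rely on prescribing the derivative at isolated points. The construction is a logarithmic cut-off, as in the slowly rotating maps of John [7].

**Lemma 3.1.** *Let $\mathcal M$ be the space of all real $n\times n$ matrices, or that of the symmetric ones. Let $\mathcal U\subseteq\mathcal M$ be open and connected, and let $B,A_1,A_2,\ldots\in\mathcal U$. Let $p_1,p_2,\ldots$ be distinct nonzero points, finite in number or tending to infinity. Then there is a $C^\infty$ map $f:\mathbb R^n\to\mathbb R^n$ with $f(0)=0$ and $Df(\mathbb R^n)\subseteq\mathcal U$ such that*
$$f(x)=Bp_k+A_k(x-p_k)\quad\text{near }p_k .$$
*In the symmetric case $f$ is a gradient.*

*Proof.* Choose disjoint closed balls about the $p_k$, of radii $r_k\le1$, which avoid $0$. For fixed $k$, take a smooth path $E:\mathbb R\to\mathcal M$ with $B+E(t)\in\mathcal U$ for all $t$, with $E=A_k-B$ for $t\le-1$ and $E=0$ for $t\ge0$. Put $t(x)=\varepsilon\log(\|x\|/r_k)$ and
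$$g_k(x)=E(t(x))\,x\qquad\text{or}\qquad g_k(x)=D\big(\tfrac12x^TE(t(x))\,x\big),$$
the second formula being used in the symmetric case. Then $g_k(x)=(A_k-B)x$ near $0$, and $g_k(x)=0$ for $\|x\|\ge r_k$.

Since $\|Dt(x)\|=\varepsilon/\|x\|$ and $\|D^2t(x)\|=\varepsilon/\|x\|^2$, we have $Dg_k(x)=E(t(x))+O(\varepsilon)$ uniformly in $x$. The set $B+E(\mathbb R)$ is compact in $\mathcal U$, so $B+Dg_k(x)\in\mathcal U$ if $\varepsilon=\varepsilon_k$ is small. Take $f(x)=Bx+\sum_kg_k(x-p_k)$. Q.E.D.

If the $A_k$ are invertible and

$$p_{k+1}=(I-A_k^{-1}B)p_k, \tag{16}$$

then the Newton step of this $f$ maps a whole neighbourhood of $p_k$ to $p_{k+1}$.

Our first consequence is that, in the convex case, a criterion in terms of an open connected set of Hessians cannot go beyond Theorem 2.1.

**Theorem 3.2.** *Let $\mathcal U$ be an open connected set of positive definite matrices, within the symmetric $n\times n$ matrices. The following are equivalent.*

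(i) *For every $V\in C^2(\mathbb R^n)$ with $D^2V(\mathbb R^n)\subseteq\mathcal U$, the Newton iteration converges from every starting point.*

(ii) *$B\le2A$ for all $A,B\in\mathcal U$.*

*Proof.* Under (ii) we have $q=K-1\le1$, and Theorem 2.1 gives (i). If (ii) fails, then $Bp=\lambda Ap$ for some $A,B\in\mathcal U$, $p\ne0$ and $\lambda>2$. The points $p_k=(1-\lambda)^{k-1}p$ satisfy (16) with $A_k=A$ and tend to infinity. Lemma 3.1 gives a $V$ for which the iteration diverges from an open set of starting points. Q.E.D.

**Example 3.1.** (The bound and the rate) Let $1\le K_0\le2$ and $K_0-1\le q_0\le2$, with $q_0\ne0,1$, and let $\varepsilon>0$. For each of (P) and (M) we construct a smooth map of $\mathbb R^2=\mathbb C$ with
$$f(0)=0,\qquad K\le K_0+\varepsilon,\qquad q\le q_0+\varepsilon,$$
which has a nonzero Newton sequence with $\|x_{k+1}\|=q_0\|x_k\|$. This relation holds for all $k$ if $q_0>1$, and for any prescribed finite number of steps if $q_0<1$.

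For (M), choose $b$ with $\operatorname{Re}b=K_0$ and $|b-1|=q_0$. Let $\Gamma(t)$, $0\le t\le1$, be multiplication by $1+t(b-1)$. For $s\le t$, the norm in (3) for the pair $\Gamma(s),\Gamma(t)$ is
$$\frac{q_0(t-s)}{\sqrt{(1+s(K_0-1))(1+t(K_0-1))}}.$$
It is largest at $s=0$, $t=1$.

For (P), choose $b=K_0e^{i\theta}$ with $0\le\theta\le\pi$ and $|b-1|=q_0$. Let $\Gamma(t)z=\overline{K_0^te^{it\theta}z}$. These matrices are symmetric and indefinite, with $|\Gamma(t)|=K_0^tI$. The square of the norm in (3) is
$$2\cosh((t-s)\log K_0)-2\cos((t-s)\theta),$$
which is again largest at $s=0$, $t=1$.

In both cases the arc $\Gamma$ has the constants $K_0$ and $\delta=q_0/\sqrt{K_0}$. By compactness, the constants of a sufficiently small connected neighbourhood $\mathcal U$ are arbitrarily close to these. In case (P) we take $\mathcal U$ within the symmetric matrices. Now apply Lemma 3.1 with $A_k=\Gamma(0)$, $B=\Gamma(1)$ and $p_k=(1-b)^{k-1}$.

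Since $\mathcal U$ does not depend on the number of steps, the factor $q$ in (7) cannot be lowered. Taking $q_0$ slightly above $1$ shows that the bound $q\le1$ cannot be raised, however close $K$ is to $1$. In case (P) this already happens for gradients of indefinite functions. For $K_0=1$ their Hessians are almost orthogonal, so the bounds on $|Df|$ considered in [14, (19), (20)] do need a supplement such as $\delta$.

**Example 3.2.** (The position of the weights) In case (M) one might try to use the number
$$\tilde q=\sup_{x,y}\|P_x^{-1/2}(A_x-A_y)P_x^{-1/2}\|.$$
It also equals $K-1$ for convex potentials. By (4) and (11), $\tilde q<1$ makes each step reduce the error in the norm of its starting point. Nevertheless the iteration can diverge. A related failure of step-dependent criteria is discussed in [2].

Let $R$ be the plane rotation by $2\pi/3$. For $0<\beta<1$, $0<t<1/2$ and unit vectors $u$, put
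$$B=I-\beta R,\qquad H_u=I+tuu^T .$$
The symmetric part of $B$ is $(1+\beta/2)I$. We have $\|B-H_u\|\le\beta+t<1+\beta/2$ and $\|H_u-H_v\|\le2t<1$. Also
$$2\eta^T(H_u-B)\xi\le\beta(\|\xi\|^2+\|\eta\|^2)+t\big((u^T\xi)^2+(u^T\eta)^2\big)\le\frac{\beta+t}{1+t}\,(\xi^TH_u\xi+\eta^TH_u\eta).$$
Thus $\tilde q<1$ for the compact set consisting of $B$ and all the $H_u$. As with (13), this passes to the convex hull, and then to a small open convex neighbourhood $\mathcal U$ of the hull.

Let $T_u=I-H_u^{-1}B$. For the limiting value $\beta=1$ and a unit vector $\xi$,
$$\|T_u\xi\|^2=1+2t\,(u^TR\xi)\,u^T(\xi-R\xi)+O(t^2).$$
If $u$ is obtained from $\xi$ by the rotation through $\pi/4$, the coefficient of $t$ is $2\sqrt3\cos^2(5\pi/12)>0$. Fix a small $t$, and then $\beta<1$ so close to $1$ that $\lambda=\|T_u\xi\|>1$. Since $B$ commutes with rotations, $\lambda$ does not depend on $\xi$.

Start from any $p_1\ne0$. In (16) choose $A_k=H_{u_k}$, with $u_k$ at the angle $\pi/4$ from $p_k$. Then $\|p_{k+1}\|=\lambda\|p_k\|$. Lemma 3.1 gives a smooth strongly monotone map with $\tilde q<1$ and a divergent Newton sequence.

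**Example 3.3.** (No scalar product suffices) With the same $R$, let
$$H_j=R^j\operatorname{diag}(\mu,1)R^{-j},\qquad T_{ij}=I-H_i^{-1}H_j\qquad(i,j=0,1,2).$$
Choose $\mu>1$ so that these three matrices have $K=2$. By symmetry, and since $\det H_0=\det H_1$, the matrix $H_0^{-1}H_1$ has the eigenvalues $2$ and $1/2$. So $T_{01}$ has the eigenvalue $-1$.

If $\|T_{01}\|\le1$, the corresponding eigenvector would also be an eigenvector of $T_{01}^T$. Then $T_{01}$ would be symmetric and $H_0,H_1$ would commute, which is false. Hence $\|T_{01}\|>1$, and this persists when $\mu$ is decreased slightly so that $K<2$.

Suppose that a positive definite $G$ satisfied $T_{ij}^TGT_{ij}\le G$ for all $i,j$. Averaging $G$ over conjugation by the powers of $R$ would give the same inequalities for a multiple of $I$, a contradiction. Apply Lemma 3.1 to a small neighbourhood of the convex hull of the $H_j$. It yields a function satisfying (2) whose Hessian takes all three values. For this function the contraction (8) holds in $|\cdot|_P$, but in no norm that comes from a scalar product.
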